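\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\grid}{P_\mathbb{Z}\Box P_\mathbb{Z}}

\title{The packing chromatic number of the infinite square lattice is between
12 and 15: a proof by hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin, Raimondi, Chen and Martin showed with a SAT-solver that the packing
chromatic number of the infinite square lattice lies between 13 and 15. We
prove their upper bound in a few lines, with a $4\times3$ table in place of
their $72\times72$ one. We recover their lower bound only in part. Without a
computer, we show that at least 12 colours are always needed, and that at least
13 are needed if colour 1 has upper density $1/2$. The unconditional bound 13
is not proved here.
\end{abstract}

\section{Introduction}

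A \emph{packing $k$-colouring} of a graph $G$ gives each vertex a colour from
$\{1,\dots,k\}$ so that distinct vertices of colour $i$ are more than $i$
apart. The least $k$ for which this is possible is the \emph{packing chromatic
number} $\chi_p(G)$. The notion is due to Goddard et al.~\cite{GHHHR}, who used
it to model the assignment of broadcast frequencies. We study the infinite
square lattice $\grid$, whose vertex set is $\mathbb{Z}^2$ and whose graph
distance is the $\ell_1$ distance.

Goddard et al.\ placed $\chi_p(\grid)$ between 9 and 23. Fiala, Klav\v{z}ar and
Lidick\'y~\cite{FKL} raised the lower bound to 10, and Ekstein, Fiala, Holub
and Lidick\'y~\cite{EFHL} reached 12 by checking some $4\cdot10^{13}$
configurations. Soukal and Holub~\cite{SoH} found a 17-colouring. Martin,
Raimondi, Chen and Martin~\cite{MRCM} then proved
\begin{equation}\label{eq:MRCM}
13\le\chi_p(\grid)\le15 .
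\end{equation}
Their upper bound is a periodic $72\times72$ table found by a SAT-solver, and
their lower bound is a sixteen-day run of the solver. Finally Subercaseaux and
Heule~\cite{SH14,SH15}, with better encodings and a verified computation,
showed that the value is 15. As far as we know, every earlier proof of a lower
bound above 10 rests on a computer search.

\medskip
\noindent\textbf{Further related work}.
Our lower bounds build on the density method of~\cite{FKL}. Bounding the low
colours jointly and the high colours separately is an established part of that
method; see also~\cite{EHL,Zhang}. The observation that colour 1 may be taken
to be a maximal independent set underlies the ALOD clauses of~\cite{SH15}. We
also view an independent set as two chessboard phases separated by contours, as
is usual for the hard-core lattice gas~\cite{Dob}. Splitting a packing into
sparser ones, which we do for the upper bound, was studied systematically by
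Gastineau, Kheddouci and Togni~\cite{GKT}.

\medskip
\noindent\textbf{Our contribution}.
We give self-contained proofs, checkable by hand, of three statements. Each
already follows from~\eqref{eq:MRCM}; what we offer is the proofs.

\begin{theorem}\label{thm:15}
$\chi_p(\grid)\le15$.
\end{theorem}

\begin{theorem}\label{thm:12}
$\chi_p(\grid)\ge12$.
\end{theorem}

\begin{theorem}\label{thm:13}
A packing colouring of $\grid$ in which colour $1$ has upper density $1/2$ is
not a packing $12$-colouring.
\end{theorem}

Upper density is measured in the squares $[-n,n]^2$, and $1/2$ is its largest
possible value. Theorem~\ref{thm:15} is the upper bound in~\eqref{eq:MRCM} at
full strength. Its layout of colours 1 to 7 was read off the table
in~\cite{MRCM}, which in turn grew from that of~\cite{SoH}.
Theorems~\ref{thm:12} and~\ref{thm:13} fall short of the lower bound
in~\eqref{eq:MRCM}: they do not exclude a 12-colouring in which colour 1 has
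upper density below $1/2$.

\section{Construction and counting}

Call a vertex even or odd according to the sum of its coordinates. Each even
vertex is $(x+y,x-y)$ for a unique pair of integers $(x,y)$, which we call a
\emph{cell}, in column $x$ and row $y$. The distance between the cells $(x,y)$
and $(x',y')$ is $2\max(|x-x'|,|y-y'|)$. A set of cells is
\emph{$s$-separated} if any two of them differ by at least $s$ in some
coordinate. Such a set may be given any colour up to $2s-1$.

\begin{proof}[Proof of Theorem~\ref{thm:15}]
Give the odd vertices colour 1, and divide the cells into three sets as follows.
\[
\begin{array}{c|ccc}
y\bmod4\ \backslash\ x\bmod3&0&1&2\\\hline
0&A&B&C\\
1&B&A&A\\
2&A&C&B\\
3&B&A&A
\end{array}
\]

The set $A$ takes every second cell of each column. Splitting it by the parity
of $x$ gives two 2-separated sets, which receive colours 2 and 3.

The set $B$ takes every third cell of each row. Splitting it by $y\bmod3$ gives
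three 3-separated sets. Two receive colours 4 and 5. Split the third by taking
alternate rows, and alternate cells within each row. This gives four
6-separated sets, which receive colours 8 to 11.

The set $C$ takes every fourth cell of each column with $3\nmid x$. Split it
according to whether $x\bmod9$ lies in $\{1,5\}$, $\{4,8\}$ or $\{2,7\}$. The
columns of each part are alternately 4 and 5 apart, so each part is
4-separated. Two receive colours 6 and 7. Split the third by taking alternate
columns, and alternate cells within each column. This gives four 8-separated
sets, which receive colours 12 to 15.
\end{proof}

\subsection{The lower bound 12}

Fix a packing colouring with finitely many colours. We take densities along a
sequence of squares $[-n,n]^2$, thinned so that the finitely many densities we
need all converge. Let $\rho_i$ be the density of colour $i$.

The vertices within distance $\lfloor i/2\rfloor$ of a given vertex (for even
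$i$) or of a given edge (for odd $i$) form a set of diameter $i$ and size
$\lceil(i+1)^2/2\rceil$. Each translate of it holds colour $i$ at most once.
This gives the standard bound (see~\cite{FKL,GKT})
\begin{equation}\label{eq:area}
\rho_i\le\frac1{\lceil(i+1)^2/2\rceil}.
\end{equation}

Put $\delta=\frac12-\rho_1$, and call an edge \emph{bare} if neither end has
colour 1. There are two edges per vertex, and $4\rho_1$ of them have an end of
colour 1. So there are $4\delta$ bare edges per vertex. The next lemma shows
that colours 2, 4 and 6 can approach~\eqref{eq:area} only at the expense of
colour 1.

\begin{lemma}\label{lem:even}
If every vertex has colour $1$ or a neighbour of colour $1$, then
\[
\rho_2\le\frac18+\frac\delta2,\qquad
\rho_4\le\frac1{18}+\frac\delta3,\qquad
\rho_6\le\frac1{32}+\frac{3\delta}{16}.
\]
\end{lemma}

\begin{proof}
Let $(m,\lambda)$ be $(1,2)$, $(2,3)$ or $(3,3)$. The claim is that
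$4(m+1)^2\rho_{2m}\le2+4\lambda\delta$.

Let each bare edge give mass $(\lambda+1)/2$ to each of its ends. Let every
other edge give mass 1 to one end: the end of colour 1 if $m$ is odd, and the
other end if $m$ is even. The average mass of a vertex is $2+4\lambda\delta$.
The balls of radius $m$ about the vertices of colour $2m$ are disjoint, so it
suffices to show that each such ball $N$ has mass at least $4(m+1)^2$.

We may assume that $N$ is centred at $(0,0)$ and that $(1,0)$ has colour 1.
Call a vertex \emph{regular} if it is odd and has colour 1, or is even and has
another colour. An edge is bare precisely when exactly one of its ends is
regular. The vertices $(0,0)$, $(1,0)$ and $(1,\pm1)$ are regular.

There are $4m^2$ edges inside $N$ and $8m+4$ edges leaving it, making
$4(m+1)^2$ in all. Suppose that $a$ of the former and $b$ of the latter are
bare. A leaving edge that is not bare gives its mass to $N$ unless its end in
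$N$ is irregular, in which case we call it \emph{lost}. If $L$ edges are lost,
then $N$ has mass $4(m+1)^2-L+\lambda a+(\lambda-1)b/2$. So we need
\begin{equation}\label{eq:lost}
L\le\lambda a+(\lambda-1)b/2 .
\end{equation}

Let $m=1$. Then $a$ is the number of irregular neighbours of $(0,0)$. If
$(0,1)$ is irregular, its edge to $(1,1)$ is bare, so it has at most two lost
edges. The same holds for $(0,-1)$. Thus $L\le2a$, unless $(-1,0)$ has three
lost edges, in which case $L\le2a+1$. But then both vertices $(-1,\pm1)$ have
colour 1, so both vertices $(0,\pm1)$ are irregular and $b\ge2$. This
proves~\eqref{eq:lost}.

Let $m\in\{2,3\}$. A vertex at distance $m$ from the centre has three leaving
edges if it is on an axis, and two otherwise. For each leaving edge we choose a
path in $N$, possibly of length zero, from its end in $N$ to a regular vertex:
\begin{itemize}
\item from a vertex on an axis, follow the axis to $(0,0)$;
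\item from $(\pm(m-1),1)$, go horizontally to $(1,1)$;
\item if $m=3$, step from $(1,2)$ to $(1,1)$;
\item if $m=3$, go from $(-1,2)$ to $(1,1)$, once through $(-1,1),(0,1)$ and
once through $(0,2),(1,2)$.
\end{itemize}
In the lower half-plane use the mirror images. No edge lies on more than three
of these paths. The path of a lost edge starts at an irregular vertex, so it
contains a bare edge. Hence $L\le3a$, which gives~\eqref{eq:lost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:12}]
Suppose there is a packing 11-colouring. Go through the vertices in some order,
recolouring with 1 each vertex that currently has no neighbour of colour 1. The
result is a packing 11-colouring to which Lemma~\ref{lem:even} applies.
Combining the lemma with~\eqref{eq:area} gives
\[
\rho_6\le\frac89\Bigl(\frac1{32}+\frac{3\delta}{16}\Bigr)+\frac19\cdot\frac1{25}
=\frac{29}{900}+\frac\delta6 .
\]
Since $\frac12+\frac13+\frac16=1$, the terms in $\delta$ cancel in the sum
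\[
\rho_1+\rho_2+\rho_4+\rho_6\le\frac12+\frac18+\frac1{18}+\frac{29}{900}<0.7128 .
\]
By~\eqref{eq:area}, colours $3,5,7,8,9,10,11$ have total density at most
\[
\frac18+\frac1{18}+\frac1{32}+\frac1{41}+\frac1{50}+\frac1{61}+\frac1{72}<0.2865 .
\]
So the densities sum to less than $0.9993$, a contradiction.
\end{proof}

\subsection{The lower bound 13 when colour 1 has upper density $1/2$}

Suppose that colour 1 has upper density $1/2$ in some packing 12-colouring.
Along a suitable sequence of squares the bare edges have density zero. So there
are arbitrarily large squares with no bare edge, and in each of them colour 1
fills a parity class. Translating these squares and passing to a pointwise
limit, we obtain a packing 12-colouring in which exactly the odd vertices have
colour 1. We fix this colouring. From now on coordinates, squares and densities
all refer to cells.

For $2\le i\le12$, the cells of colour $i$ are $s_i$-separated, where
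$s_i=\lfloor i/2\rfloor+1$. An $s_i\times s_i$ square therefore holds colour
$i$ at most once. Call it an \emph{$i$-hole} if it does not hold colour $i$,
and let $h_i$ be the density of $i$-holes. Holes of different colours are
counted separately. Colour $i$ has density $(1-h_i)/s_i^2$, and these densities
sum to 1, so
\begin{equation}\label{eq:budget}
\sum_{i=2}^{12}\frac{h_i}{s_i^2}
=2\Bigl(\frac14+\frac19+\frac1{16}+\frac1{25}+\frac1{36}\Bigr)+\frac1{49}-1
=\frac{281}{88200}<\frac1{288}.
\end{equation}
We shall show that colours 2 to 7 already leave too many holes.

Call a cell \emph{black} if its colour is 2 or 3, \emph{grey} if it is 4 or 5,
and \emph{red} if it is 6 or 7. A $3\times3$ square has at most two grey cells,
and a $4\times4$ square has at most two red cells.

In a rectangle of four rows and six columns, number the columns $0,\dots,5$ and
call $0,2,3,5$ the \emph{main} columns. The rectangle is a \emph{frame} if
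\begin{itemize}
\item[(F1)] black and non-black cells alternate along each row, and the first
and last rows are black in the same columns;
\item[(F2)] any three consecutive cells of a main column include a grey cell;
\item[(F3)] the main columns together have at most one red cell.
\end{itemize}
We also admit frames with the roles of rows and columns exchanged.

\begin{lemma}\label{lem:frame}
The density of frames is at most $h_6+h_7$.
\end{lemma}

\begin{proof}
By (F3), one of the colours 6 and 7 is absent from the main columns of a frame.
That colour cannot occur in both columns 1 and 4. So one of the two $4\times4$
squares at the ends of the frame is a 6-hole or a 7-hole.

It remains to see that no square is an end of two frames. If the frames were
parallel, each column of the square would be main in one of them, and (F2)
would put three grey cells in a $3\times3$ square. If they were perpendicular,
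the square would alternate along both rows and columns. Its first and last rows
would then differ, contrary to (F1).
\end{proof}

A \emph{box} is a $9\times9$ square. A frame contained in a box has
\emph{weight} $1/2$ there if one of its short sides lies on the boundary of the
box, and weight 1 otherwise.

\begin{lemma}\label{lem:box}
Suppose a box contains no $2$-hole, no $3$-hole, and $j$ holes of colours $4$
and $5$. Then its frames have total weight at least $1-j/2$.
\end{lemma}

\begin{proof}
Let the box be $\{0,\dots,8\}^2$. We may assume that $j\le1$. Since colours 4
and 5 play the same role, we may also assume that the box has no 5-hole.

\emph{The black cells.}
Every $2\times2$ square in the box has exactly two black cells. If some row
fails to alternate at two adjacent columns, then these two columns alternate.
Any column next to an alternating column also alternates, so all columns do.
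Hence, after transposing if necessary, every row alternates. The \emph{parity}
of a row is the parity of the columns holding its non-black cells.

\emph{Choosing six columns.}
Take a strip of three consecutive rows containing no 4-hole. Any three
consecutive columns of the strip hold exactly one 4 and one 5. So, within the
strip, colour 4 occurs once in each column of one residue class modulo 3 and
nowhere else, and likewise colour 5. Call these the 4-columns and 5-columns.
Each class has columns of both parities, so the strip has rows of both
parities, and one parity belongs to a single row. The two classes must differ,
since otherwise colours 4 and 5 would need the same cell of that row.

Hence there is $t\in\{0,1,2,3\}$ such that columns $t,t+3$ belong to one of the
two colours and columns $t+2,t+5$ to the other. Either $t\in\{1,2\}$, or both
$t=0$ and $t=3$ qualify. In the latter case exactly one of the columns 0 and 8
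is a 4-column, and if $j=1$ we discard the value of $t$ that uses it. It
suffices to find a frame in columns $t,\dots,t+5$ for each remaining $t$. Fix
such a $t$, and call $t,t+2,t+3,t+5$ the main columns.

\emph{The grey cells.}
Consider the two main columns of one colour. Their cells of that colour in the
strip lie in different rows, because rows alternate. Up to reflection they are
$(x,y)$ and $(x+3,y')$ with $y<y'\le y+2$. If $y+3\le8$, put
\[
W=[x,x+2]\times[y+1,y+3].
\]
Every cell of $W$ other than $(x,y+3)$ is too close to one of these two cells
to share their colour. So either $W$ is a hole or $(x,y+3)$ has that colour. In
the second case we repeat the step with $(x+3,y')$ and $(x,y+3)$. We proceed in
the same way towards row 0.

For colour 5 no step fails. So each main 5-column is grey throughout one class
of rows modulo 3. One of these two classes consists of rows of even parity, and
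the other of rows of odd parity. Call the third class \emph{spare}. Only the
spare class can contain rows of both parities.

Suppose a step fails for colour 4. Then $j=1$ and $W$ is the only 4-hole in the
box. By the choice of $t$, the square $W-(1,0)$ lies in the box. It holds a 4,
which can only be at $(x-1,y+3)$. So rows $y$ and $y+3$ differ in parity, and
their class is spare. If $y+4\le8$, then $W+(0,1)$ also holds a 4, which can
only be at $(x+2,y+4)$. This forces $y'=y+1$. Rows $y+1$ and $y+4$ then differ
in parity although their class is not spare, which is impossible. Hence
$y+3=8$, and the failed step was the last in its direction.

We conclude that each main column has its own class of rows in which it is
grey, with one possible kind of exception: a cell in row 0 or row 8, when that
row is spare.

\emph{The red cells.}
Renumber the six columns so that the main ones are $0,2,3,5$. Call a cell of a
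main column \emph{open} if it is neither black nor grey.

Suppose first that no main column has the spare class. Then there are no
exceptions. By parity, columns 0 and 2 share one class and columns 3 and 5
share another. So open cells occur only in spare rows, and in each such row
they are confined to columns $\{0,2\}$ or to columns $\{3,5\}$. Let
$r\in\{1,2,3\}$ be spare. The rectangles on rows $r-1,\dots,r+2$ and on rows
$r+1,\dots,r+4$ satisfy (F1) and (F2). If both violated (F3), rows $r$ and
$r+3$ would each have two red cells in main columns. The two in row $r$, and
the one in column 2 or 3 of row $r+3$, would lie in a $4\times4$ square. This
is impossible, so one rectangle is a frame.

Now suppose that some main column has the spare class. By reflection we may
assume it is column 0 or 2. The other of these two is a 5-column, so they have
different classes. By parity, columns 3 and 5 both have the remaining class,
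which is not spare. Let $r\in\{0,1,2\}$ represent it. Rows $r,\dots,r+6$
contain no exception, because they include row 0 only if $r=0$ and row 8 only
if $r=2$. Rows $r$, $r+3$ and $r+6$ have no open cell. Each of the other four
rows has at most one, in column 0 or 2. The rectangles on rows $r,\dots,r+3$
and on rows $r+3,\dots,r+6$ satisfy (F1) and (F2). If both violated (F3), rows
$r+1$, $r+2$ and $r+4$ would supply three red cells in a $4\times4$ square. So
again one rectangle is a frame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:13}]
In each box, count 1 for every 2-hole or 3-hole and $1/2$ for every 4-hole or
5-hole, and add the weights of the frames. By Lemma~\ref{lem:box} the total is
at least 1. A $2\times2$ square lies in 64 boxes and a $3\times3$ square in 49.
The weights of a frame, over all boxes containing it, sum to
$6(\frac12+1+1+\frac12)=18$. Averaging over the boxes and applying
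Lemma~\ref{lem:frame}, we get
\begin{align*}
1&\le64(h_2+h_3)+\frac{49}2(h_4+h_5)+18(h_6+h_7)\\
&\le288\Bigl(\frac{h_2+h_3}4+\frac{h_4+h_5}9+\frac{h_6+h_7}{16}\Bigr).
\end{align*}
This contradicts~\eqref{eq:budget}.
\end{proof}

\section{Discussion}

The sets $A$, $B$ and $C$ realise the identity $\frac12+\frac13+\frac16=1$. In
the resulting colouring of the lattice, colours 2--3, 4--5, 6--7, 8--11 and
12--15 have densities $\frac18$, $\frac1{18}$, $\frac1{36}$, $\frac1{72}$ and
$\frac1{144}$ each. These are exactly the frequencies reported in~\cite{MRCM}
for the solver's colouring.

To remove the hypothesis from Theorem~\ref{thm:13} by our method, one would
want a version of Lemma~\ref{lem:even} for all six even colours up to 12. Their
total gain would have to be less than $\delta$, with enough to spare for the
boxes that meet a bare edge. In the proof of Theorem~\ref{thm:12}, three even
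colours already use up all of $\delta$, and we have not found estimates sharp
enough for six. Alternatively, it would suffice to show directly that any
12-colouring leads to one with colour 1 at density $1/2$. This is a case of a
question posed in~\cite{MRCM}, and we know no argument for it that avoids the
computations. For the unconditional bound 13 one must still rely
on~\cite{MRCM,SH14,SH15}.

\end{document}
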